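# Fundraising Across Many Categories: The Worst-Case Large-Market Loss with Logit Donors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close an all-or-nothing crowdfunding platform with hard deadlines can come to its fluid benchmark. Aminian and Niazadeh (2026) place the best competitive ratio between $1-\tilde O(1/\kappa)$ and $1-\Omega(1/\kappa)$, where $\kappa$ is the market scale. We study the coefficient of $1/\kappa$: the value lost per unit time as $\kappa\to\infty$ with the instance held fixed.

Suppose there are at most $J$ project types, with values at most $w$ and deadlines at least $D$, and that every donor type chooses by multinomial logit with all attraction weights at least $v$. We prove that the worst-case loss is
$$\frac wD\Big(R\pm O(1+R^{2/3})\Big),\qquad R=\frac{\log(1+vJ)}{v},$$
with universal constants in the error term. Online policies attain this bound whatever the goals, payment distributions, arrival rates and number of donor types. The lower bound holds even for policies that know all future arrivals. For fixed $v$ the loss is thus logarithmic in $J$, whereas over general choice models its worst case is exactly $wJ/D$.

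We also treat every balanced logit instance with single-donation goals, equal values and equal deadlines. One convex program gives both its online and its clairvoyant loss to leading order, provided that $J\to\infty$ with a fixed number of donor types and bounded weights of comparable size.

**Key words:** crowdfunding platforms; multinomial logit; assortment optimization; fluid approximation; heavy traffic; lower bounds

## 1. Introduction

A donor who visits an education crowdfunding site and finds no music project may give to a science project instead. This matters to the platform because projects expire. At any moment, random arrivals have left some categories with a backlog that is close to its deadline and others with time to spare. Hiding the latter moves donors toward the former, at the price of losing those who will not substitute.

Aminian and Niazadeh (2026), henceforth AN, model such a platform and calibrate it to DonorsChoose, using 42 project types and logit donors. Their Curate-Share policy reserves a fixed rate of donations for each type. It is $1-\tilde O(1/\kappa)$-competitive against a fluid linear program, and on a single-type instance they show that every policy loses an $\Omega(1/\kappa)$ fraction. Neither result reflects what the types can do for one another. This leads us to two questions:

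- *How much of the loss can be removed by moving donors between project types?*
- *How much is unavoidable, even with advance knowledge of all arrivals?*

### 1.1. Challenges

The hard instances are balanced: every type attracts just enough donors when all types are displayed. Each change of assortment then wastes donors, so the $J$ backlogs cannot be pooled for free. This separates the problem from heavy-traffic models with deadlines or finite buffers in which one server is shared at no cost and the control problem becomes one-dimensional (Plambeck et al., 2001; Atar and Shifrin, 2014). It also rules out the general position condition under which He et al. (2026) obtain a $1-O(1/\kappa)$ ratio for matching with abandonment. Our control problem has dimension $J$, and we need its value as that dimension grows.

The closest result on the number of alternatives is due to Zhang et al. (2025). They use logit substitution to bound the fluid gap of a one-shot stocking problem independently of the number of products. Their inventory is chosen once and does not expire. Here supply is random and perishable, and a dependence on $J$ turns out to be necessary.

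### 1.2. Contributions and Results

All results concern the value lost per unit time as $\kappa\to\infty$ on a fixed instance.

*(i) The worst case under logit choice (Theorem 3).* With at most $J$ types, weights at least $v$, values at most $w$ and deadlines at least $D$, the worst-case loss is $\Theta((1+R)w/D)$. As $R\to\infty$ it is $(1+o(1))Rw/D$, for online and clairvoyant policies alike. The leading constant does not depend on how many donations a project needs.

*(ii) A formula for each balanced market (Theorems 1 and 2).* For balanced logit instances with unit goals, values and deadlines, we bound the loss from both sides by the value $R^*$ of a convex program. The bounds agree to leading order under the conditions given after Theorem 2.

*(iii) The worst case under general choice (Corollary 1).* Over all choice models allowed by AN, the worst-case loss is exactly $\sum_j w_j/D_j$. As a by-product, the polylogarithmic factor that they leave open is not needed.

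### 1.3. Sketch of the techniques

The following calculation is only a heuristic, but it guides both proofs. Take unit goals and deadlines. Under logit choice, a displayed type is chosen $v$ times as often as the outside option. Letting $\delta$ more donors leave per unit time therefore buys a spare rate of $v\delta$ for *every* type at once. A heavily loaded queue with spare rate $d$ loses projects at rate
$$\Psi(d):=\frac{d}{e^d-1},\qquad \Psi(0):=1.$$
In a balanced market, each extra donor who leaves corresponds to one lost project. Hence $\delta=J\Psi(v\delta)$, whose solution is $\delta=R$.

For the policy, we choose a joint distribution for the backlogs and derive display rates that make it stationary. Each backlog is the sum of a private part and a shared part. The shared part makes the requests of different types nearly cancel.

For the lower bound, we find for each type the time intervals on which it needs help. A lost donor helps only the types that are in need at that moment, and independence limits how many these can be.

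### 1.4. Managerial insights

Fixed exposure budgets per category have a cost. On a balanced instance with unit goals and deadlines, any policy that holds each type to its planned rate, as Curate-Share does, loses at least $J$ projects per unit time in the limit (fact (F4) below). With equal weights, substitution lowers this to about $R$.

If a fixed fraction $c$ of donors give under full display, then $R/J=\frac{1-c}{c}\log\frac1{1-c}$. This is about $0.26$ at the value $c=0.9$ used by AN. The figure is a many-type limit, and our error terms are too large to make it a prediction at $J=42$.

*Roadmap.* Section 2 gives the model and Section 3 the geometry of logit substitution. Section 4 builds the policy, Section 5 states the lower bound, and Section 6 concludes. Further related work (Section EC.1) and all proofs (Section EC.2) follow the references.

## 2. Model

### 2.1. Primitives

We use the model and the large-market scaling of AN. Logarithms are natural.

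**Projects and donors.** Projects of type $j\in\mathcal J=\{1,\dots,J\}$ and donors of type $i\in\{1,\dots,I\}$ arrive in independent Poisson streams with positive rates $\kappa\lambda_j$ and $\kappa\mu_i$. A type-$j$ project earns $w_j\ge0$ if its donations reach the integer goal $G_j$ within time $D_j$ of its arrival. Otherwise it earns nothing. A donation made at funding level $g$ is a positive integer drawn independently from a law $q_{j,g}$.

**Choice model.** The platform shows each donor a set $S$ of types and chooses which live project represents each type. A type-$i$ donor picks $j\in S$ with probability $\varphi_i(j\mid S)$, which does not increase when other types are added to $S$. The *donor polytope* is $F=\sum_i\mu_i\operatorname{conv}\{(\varphi_i(j\mid S))_j:S\subseteq\mathcal J\}$. An instance is *logit* if
$$\varphi_i(j\mid S)=\frac{v_{ij}}{1+\sum_{k\in S}v_{ik}},\qquad v_{ij}>0 .$$

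### 2.2. Policies, benchmark, and objective

An *online* policy uses the past and private randomness. A *clairvoyant* policy also knows all arrival times and types, but not the choices or payments. Write $\mathrm{Val}_\kappa(\pi)$ for the limit superior of the expected value per unit time of policy $\pi$. The fluid program at unit scale is
$$\mathrm{OPT}=\max_{M\ge0}\ \sum_j w_j\sum_{g<G_j}M_j(g)\sum_{p\ge G_j-g}q_{j,g}(p),$$
subject to
$$M_j(0)\le\lambda_j,\qquad M_j(g)\le\sum_{g'<g}q_{j,g'}(g-g')M_j(g')\ \ (g\ge1),\qquad \Big(\sum_gM_j(g)\Big)_j\in F .$$
We fix an optimal solution, called the *plan*, and put $y_j=\sum_gM_j(g)$. We use four results of AN.

- **(F1)** (Their Proposition 1.) Every clairvoyant policy has $\mathrm{Val}_\kappa(\pi)\le\kappa\,\mathrm{OPT}$.
- **(F2)** (Their Lemma 3.) The plan defines a *survival chain*, a randomized rule that decides at each level whether to continue a project. Ignoring deadlines, a type-$j$ arrival run by this rule uses $K_j\in\{0,\dots,G_j\}$ donations and reaches its goal with probability $\rho_j$. Moreover $\lambda_j\mathbb EK_j=y_j$ and $\sum_jw_j\lambda_j\rho_j=\mathrm{OPT}$.
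- **(F3)** (Their Lemmas 1 and 4.) The polytope $F$ is downward closed in $\mathbb R^J_+$, and randomized assortments realize any vector in $\kappa F$ as the vector of donation rates.
- **(F4)** (Their Proposition 2.) Suppose unit-goal projects with deadline $D$ and willing donors arrive in independent Poisson streams of the same rate $x$. Then every policy, even an offline one, loses at least $x/(1+xD)$ projects per unit time.

**DEFINITION 1 (Loss coefficients).** Let
$$C^{\rm on}=\limsup_{\kappa\to\infty}\inf_{\pi\text{ online}}\big(\kappa\,\mathrm{OPT}-\mathrm{Val}_\kappa(\pi)\big),\qquad C^{\rm cl}=\liminf_{\kappa\to\infty}\inf_{\pi\text{ clairvoyant}}\big(\kappa\,\mathrm{OPT}-\mathrm{Val}_\kappa(\pi)\big).$$

Thus $0\le C^{\rm cl}\le C^{\rm on}$. The best competitive ratio lies between $1-(C^{\rm on}+o(1))/(\kappa\,\mathrm{OPT})$ and $1-(C^{\rm cl}-o(1))/(\kappa\,\mathrm{OPT})$.

**DEFINITION 2 (Balanced instance).** A logit instance is *balanced* if $G_j=w_j=D_j=1$ and $\lambda_j=\sum_i\mu_i\varphi_i(j\mid\mathcal J)$ for all $j$. Its plan is $y=\lambda$. For such an instance, set
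$$R^*=\min\Big\{\sum_i\delta_i:\ \delta\in\mathbb R_+^I,\ \ \sum_j\Psi\Big(\sum_iv_{ij}\delta_i\Big)\le\sum_i\delta_i\Big\}.\tag{1}$$

The function $\Psi$ is positive, strictly decreasing and convex, so (1) is a convex program. A minimizer is nonzero, and it makes the constraint tight, since otherwise it could be scaled down. If all weights equal $v$, then $R^*=\log(1+vJ)/v$.

## 3. The plan and its exchange rates

In Sections 3 and 4 we drop the types with $y_j=0$, which our policies never serve.

### 3.1. Structural quantities

**(S1) Feasible directions.** Let $\mathcal T=\{z:y+tz\in F\text{ for some }t>0\}$. Since $F$ is a polytope, $\mathcal T$ is a closed convex cone. For the same reason, each bounded subset of $\mathcal T$ lies in $\kappa F-\kappa y$ for all large $\kappa$. By (F3), $\mathcal T$ contains every $z\le0$.

**(S2) Residual demand.** Define
$$r_j=\frac{\mathbb E[K_j(K_j+1)]}{2\,\mathbb EK_j}=\frac{\sum_{k\ge0}\mathbb E(K_j-k)^+}{\sum_{k\ge0}\mathbb P[K_j>k]} .$$
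By the second expression, there is a *cut point* $k_j\geq 0$ with
$$\mathbb E(K_j-k_j)^+\ \ge\ r_j\,\mathbb P[K_j>k_j]\ >\ 0.\tag{2}$$
The variance of the type-$j$ backlog will be proportional to $r_j$. By (2), abandoning an unfinished project at its cut point saves at least $r_j$ donations on average. These two effects cancel, which is why goals do not appear in our bounds.

### 3.2. Buying spare capacity

Say that the plan has *exchange rates* $\bar v\in(0,\infty)^J$ if, for every $\delta>0$,
$$\Big\{z:\ z_j\le\bar v_j\delta\ \text{ for all }j,\ \ \sum_jz_j\le-\delta\Big\}\subseteq\mathcal T.\tag{3}$$
In words, giving up $\delta$ units of total donation flow permits any redistribution in which type $j$ gains at most $\bar v_j\delta$.

**LEMMA 1 (Logit exchange).**
*(a) In a logit instance with all $v_{ij}\ge v$, the plan has exchange rates $\bar v_j=v$.*
*(b) In a balanced instance, the plan has exchange rates $\bar v_j=\sum_i\alpha_iv_{ij}$ for every probability vector $\alpha$.*

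## 4. The online algorithm

### 4.1. Backlog designs

We measure the backlog of a type by the time needed to clear it. A design specifies a target law for the backlogs $\tau$, the rate $Z$ at which they are pushed down, and the part $A$ of that push that comes from abandoning projects.

**DEFINITION 3 (Design).** A *design* is a triple $(\tau,Z,A)$ of integrable random vectors in $\mathbb R^J$ such that:

- (a) $\tau\in\prod_j[0,D_j]$ almost surely;
- (b) $\mathbb E[Z_j\phi(\tau)]=r_j\,\mathbb E[\partial_j\phi(\tau)]$ for all $j$ and all continuously differentiable $\phi$;
- (c) $A\ge0$ and $\mathbb E[Z-A\mid\tau]\in\mathcal T$ almost surely.

### 4.2. Algorithmic framework: End-to-End

Suppose that $\tau\in\prod_j[3\epsilon,D_j-3\epsilon]$ for some $\epsilon>0$; the proof reduces to this case. Let $Q=\prod_j(\epsilon,D_j-\epsilon)$. The policy has parameters $\sigma,T>0$. With $\gamma_\sigma$ the $N(0,\sigma^2\mathrm{Id})$ density, put
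$$f(x)=\mathbb E\gamma_\sigma(x-\tau),\qquad z(x)=\frac{\mathbb E[Z\gamma_\sigma(x-\tau)]}{f(x)},\qquad a(x)=\frac{\mathbb E[A\gamma_\sigma(x-\tau)]}{f(x)}.\tag{4}$$
The policy runs in cycles. It keeps one first-in-first-out queue of labels per type, of length $n_j$, and monitors $\hat X_j=n_j/(\kappa\lambda_j)$.

**Initialization Stage.**

(I) Draw $x$ from $f$. If $x\notin Q$, end the cycle. Otherwise place $\lfloor\kappa\lambda_jx_j\rfloor$ dummy labels in queue $j$.

**Online Dynamics.**

(O1) *Project arrival.* A type-$j$ arrival joins queue $j$. It is *tagged* with probability $a_j(\hat X)/\big(\kappa\lambda_j\mathbb E(K_j-k_j)^+\big)$.

(O2) *Display.* The head of queue $j$ receives donations at rate $\kappa y_j+z_j(\hat X)-a_j(\hat X)$. If it is a dummy or has expired, these donations are simulated and the real rate of type $j$ is zero.

(O3) *Departure.* The head follows its survival chain and leaves as soon as that chain stops. A tagged head also leaves as soon as it has received $k_j$ donations.

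(O4) *Restart.* The cycle ends when $\hat X\notin Q$ or after $\kappa T$ time units. All remaining labels are abandoned, and a new cycle begins.

By Definition 3(c), $z(x)-a(x)\in\mathcal T$. Both functions are bounded on $Q$, so (S1) and (F3) make these rules feasible for large $\kappa$.

**PROPOSITION 1 (Every design can be implemented).** *For every design there are online policies $\pi_\kappa$ whose long-run rates $\Lambda_j(\pi_\kappa)$ of funded projects satisfy*
$$\limsup_{\kappa\to\infty}\big(\kappa\lambda_j\rho_j-\Lambda_j(\pi_\kappa)\big)\le\frac{\mathbb EA_j}{r_j}\qquad\text{for every }j.$$

Independent, nearly uniform backlogs settle the case of general choice.

**COROLLARY 1 (General choice models).** *Every instance has $C^{\rm on}\le\sum_jw_j/D_j$. For any values and deadlines, some instance has $C^{\rm cl}=\sum_jw_j/D_j$.*

### 4.3. The guarantee

With exchange rates available, a correlated design can do much better.

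**LEMMA 2 (A design that uses substitution).** *Suppose all $D_j\ge1$ and the plan has exchange rates $\bar v$. Let $0<\epsilon\le1/6$ and $h=1-3\epsilon$. There are positive numbers $\delta,b_1,\dots,b_J$ with*
$$\sum_jr_jb_j=\delta,\qquad hb_j\le\Psi\big(h\bar v_j\delta/r_j\big),\tag{5}$$
*and a design with $\sum_j\mathbb EA_j/r_j\le b+\sqrt{b/\epsilon}+2/\epsilon$, where $b=\sum_jb_j$.*

**THEOREM 1 (Online guarantee).**
*(a) Consider a logit instance with at most $J$ project types, $v_{ij}\ge v$, $w_j\le w$ and $D_j\ge D$. With $R=\log(1+vJ)/v$,*
$$\boxed{\,C^{\rm on}\le\frac wD\Big(R+17(1+R)^{2/3}\Big).}$$
*(b) Every balanced instance has $C^{\rm on}\le R^*+17(1+R^*)^{2/3}$.*

**REMARK 1 (Fairness floors).** The proof bounds the total shortfall of funded projects from the plan, and (F2) also holds for the fairness-constrained program of AN. Part (a) therefore holds against that program whenever it is feasible. In the limit, the floors are missed by a total of at most $(R+17(1+R)^{2/3})/D$ projects per unit time.

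## 5. The lower bound on the loss

Write $v_{\min}$ and $v_{\max}$ for the smallest and largest attraction weights.

**THEOREM 2 (Balanced instances).** *Consider a balanced instance, and let $\nu\in(0,1)$ satisfy $\nu\ge v_{\max}/(1+v_{\min}R^*/2)$. Then*
$$C^{\rm cl}\ \ge\ R^*\Big(1-2\nu-\sqrt{3\nu\log(I/\nu)}\Big).$$

Suppose $J\to\infty$ with $I$ fixed, $v_{\max}\le1$ and $v_{\max}/v_{\min}$ bounded. Then (1) gives $R^*\ge J\Psi(R^*)$, so $R^*\ge\log(1+J)$ and we may take $\nu\to0$. Theorems 1(b) and 2 now show that $C^{\rm on}$ and $C^{\rm cl}$ are both $(1+o(1))R^*$. On these instances, knowing the future arrivals does not change the leading term. Neither do the sizes $\mu_i$ of the donor segments, which are absent from (1).

**REMARK 2 (Larger goals).** Modify a balanced instance so that every project needs exactly $G$ donations and project arrival rates are divided by $G$. The bound of Theorem 2 then holds with the extra factor $(G+1)/(2G)>1/2$.

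**THEOREM 3 (The worst case under logit choice).** *Fix $J\ge1$ and $v,w,D>0$, and let $R=\log(1+vJ)/v$. With suprema taken over the instances of Theorem 1(a),*
$$\frac wD\max\{1,\ R-4R^{2/3}\}\ \le\ \sup C^{\rm cl}\ \le\ \sup C^{\rm on}\ \le\ \frac wD\Big(R+17(1+R)^{2/3}\Big).$$

## 6. Concluding remarks

With general donors, a large platform loses at worst one project per type per campaign length. With logit donors whose weights are at least $v$, the worst-case total is $\log(1+vJ)/v$ to leading order, and foresight does not reduce it.

Two limitations remain. We let $\kappa$ grow first and give no rate of convergence, so our policy establishes what is attainable in the limit and is not tuned for a given finite market. Also, the instance-by-instance formula covers only balanced instances with unit goals, values and deadlines. We do not know the corresponding formula for general instances.

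## References

Aminian MR, Niazadeh R (2026) Fundraising for education: Optimizing crowdfunding platforms. Working paper, University of Chicago Booth School of Business.

Atar R, Shifrin M (2014) An asymptotic optimality result for the multiclass queue with finite buffers in heavy traffic. *Stochastic Systems* 4(2):556–603.

Barrer DY (1957) Queuing with impatient customers and ordered service. *Operations Research* 5(5):650–656.

Blanchet J, Gallego G, Goyal V (2016) A Markov chain approximation to choice modeling. *Operations Research* 64(4):886–905.

Bonald T, Proutière A (2003) Insensitive bandwidth sharing in data networks. *Queueing Systems* 44:69–100.

Ethier SN, Kurtz TG (1986) *Markov Processes: Characterization and Convergence* (Wiley).

Gallego G, Ratliff R, Shebalov S (2015) A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* 63(1):212–232.

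Harrison JM (1985) *Brownian Motion and Stochastic Flow Systems* (Wiley).

He S, Wei Y, Xu J (2026) Longest-queue policies in dynamic matching with abandonments. arXiv:2611.01431.

Kelly FP (1979) *Reversibility and Stochastic Networks* (Wiley).

Li G, Wang Z, Zhang J (2026) Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836.

Neveu J, Pitman J (1989) Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités XXIII*, 239–247.

Plambeck E, Kumar S, Harrison JM (2001) A multiclass queue in heavy traffic with throughput time constraints: Asymptotically optimal dynamic controls. *Queueing Systems* 39:23–54.

Shah D, Walton NS, Zhong Y (2014) Optimal queue-size scaling in switched networks. *Annals of Applied Probability* 24(6):2207–2245.

Talluri K, van Ryzin G (2004) Revenue management under a general discrete choice model of consumer behavior. *Management Science* 50(1):15–33.

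Zhang J, Ma W, Topaloglu H (2025) Technical note—Leveraging the degree of dynamic substitution in assortment and inventory planning. *Operations Research*, doi:10.1287/opre.2023.0181.

## EC.1. Further related work

**Queues with deadlines.** The single exponential queue with a deterministic waiting limit goes back to Barrer (1957). The function $\Psi$ is the classical overflow rate of regulated Brownian motion (Harrison, 1985). Replacing a deadline by a bound on the backlog is standard in heavy traffic (Plambeck et al., 2001). The survival chain and the use of dummy labels come from AN.

**Designing a stationary law.** Deriving service rates from a desired stationary distribution is a familiar use of reversibility (Kelly, 1979). Our split into shared and private parts was suggested by the store-and-forward allocation (Bonald and Proutière, 2003; Shah et al., 2014). The intervals in our lower bound are a version, with drift, of the decomposition of a Brownian path at its extrema of a given depth (Neveu and Pitman, 1989).

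**Logit assortments.** We use the standard optimality condition for logit assortments (see Talluri and van Ryzin, 2004), the sales-based polytope of Gallego et al. (2015), and a first-choice representation of the kind studied by Blanchet et al. (2016). Li et al. (2026) obtain constant regret against the optimal online policy in network revenue management with logit choice. Their resources are not replenished, and their constant depends on the model.

## EC.2. Deferred proofs

### Proof of Lemma 1

Fix $z$ in the set on the left of (3).

(a) Take $t>0$ with $s=y+tz\ge0$, and give the dropped types zero coordinates. Since $F$ is closed, convex and downward closed, it suffices to show that for all $\omega\ge0$,
$$\omega\cdot s\le\sum_i\mu_iP_i(\omega),\qquad P_i(\omega):=\max_S\sum_{j\in S}\omega_j\varphi_i(j\mid S).$$
An assortment $S$ has value at least $p$ exactly when $\sum_{j\in S}v_{ij}(\omega_j-p)\ge p$. Hence $P_i(\omega)$ is the unique root of $p=\sum_jv_{ij}(\omega_j-p)^+$.

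Let $P=\min_iP_i(\omega)$ and $\omega'_j=P+(\omega_j-P)^+$. The root equation gives $P_i(\omega')=P_i(\omega)$ for every $i$. At the minimizing $i$ it also gives $v\sum_j(\omega_j-P)^+\le P$. Therefore
$$\omega'\cdot z\le-P\delta+v\delta\sum_j(\omega_j-P)^+\le0 .$$
It follows that $\omega\cdot s\le\omega'\cdot s\le\omega'\cdot y\le\sum_i\mu_iP_i(\omega)$.

(b) By Gallego et al. (2015), the vector $(\sum_is_{ij})_{j\in\mathcal J}$ lies in $F$ whenever $0\le s_{ij}\le v_{ij}s_{i0}$ and $s_{i0}+\sum_{j\in\mathcal J}s_{ij}\le\mu_i$. Let $V_i=1+\sum_jv_{ij}$ and $\bar V=\sum_i\alpha_iV_i=1+\sum_j\bar v_j$. Put
$$s_{i0}=\frac{\mu_i}{V_i}+t\alpha_i\delta,\qquad s_{ij}=v_{ij}s_{i0}-t\,\frac{\alpha_iV_i}{\bar V}\,(\bar v_j\delta-z_j).$$
For small $t>0$ we have $0\le s_{ij}\le v_{ij}s_{i0}$. The remaining constraints hold because $\sum_j(\bar v_j\delta-z_j)\ge\bar V\delta$. Finally, $\sum_is_{ij}=y_j+tz_j$. □

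### Proof of Proposition 1

For $0<\alpha<1$, replacing $\tau_j$ by $\alpha\tau_j+(1-\alpha)D_j/2$ and $(Z,A)$ by $(Z,A)/\alpha$ gives another design. We will let $\alpha\uparrow1$ at the end, so we may assume the support condition of Section 4.2. Implicit constants may depend on the instance and the design, and in Steps 2–4 also on $\sigma$ and $T$.

*Step 1: the limiting diffusion.* By Definition 3(b) and (4),
$$z_j(x)=-r_j\,\partial_j\log f(x)=\frac{r_j}{\sigma^2}\Big(x_j-\frac{\mathbb E[\tau_j\gamma_\sigma(x-\tau)]}{f(x)}\Big).$$
The gradient of the last fraction consists of conditional covariances of the bounded vector $\tau$, divided by $\sigma^2$. So $z$ is globally Lipschitz. Also $|z|=O(\sigma^{-2})$ on $Q$. With $B$ a standard Brownian motion, let
$$dX_j=-\frac{z_j(X)}{y_j}\,dt+\sqrt{\frac{2r_j}{y_j}}\,dB_j,\qquad X(0)\sim f.\tag{6}$$
This is a Langevin diffusion with generator $u\mapsto f^{-1}\sum_j(r_j/y_j)\,\partial_j(f\partial_ju)$, so it is stationary. In particular, $\mathbb Ea_j(X(t))=\mathbb EA_j$.

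Let $q$ be the probability that $X$ stays in $Q$ throughout $[0,T]$. Take a smooth $u$ with values in $[0,1]$ that equals $0$ on $Q'=\prod_j[2\epsilon,D_j-2\epsilon]$ and $1$ outside $Q$. The probability $\beta=\mathbb P[X(0)\notin Q']$ is at most $2Je^{-\epsilon^2/(2\sigma^2)}$. For $\sigma\le1$, Itô's formula, stationarity and Doob's inequality give
$$1-q\le\mathbb E\sup_{t\le T}u(X(t))\le\beta+O(T\sigma^{-2}\beta)+O(\sqrt{T\beta}).$$
Hence $q\to1$ as $\sigma\to0$ with $T$ fixed. Take $\sigma$ small enough that $q>0$.

*Step 2: counts track workloads.* Consider one cycle, of length $\kappa\varsigma\le\kappa T$. Payments do not depend on the donor, so for the analysis we may draw each label's whole survival chain when it joins the queue. The policy does not see this draw. Let $W_j$ be the number of donations that the labels in queue $j$ still require under (O3).

Let $\mathcal G$ be the event that at most $\kappa^3$ labels enter and that, in every run of $n\le\kappa\lambda_jD_j+1$ consecutive type-$j$ labels,

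- the values of $K_j$ sum to within $\kappa^{2/3}$ of $n\,\mathbb EK_j$, and
- at most $\kappa^{2/3}$ labels are tagged.

The tags are dominated by independent coins of probability $O(1/\kappa)$. Hoeffding's inequality and a union bound give $\mathbb P[\mathcal G^c]\le e^{-\Omega(\kappa^{1/3})}$. Each queue is such a run, and only its head is partly served. So on $\mathcal G$, throughout the cycle,
$$\frac{W_j}{\kappa y_j}=\hat X_j+O(\kappa^{-1/3}).\tag{7}$$

*Step 3: convergence.* By (O1), arrivals add work at mean rate $\kappa y_j-a_j(\hat X)$. Together with (O2), this shows that $W_j$ has drift exactly $-z_j(\hat X)$. Its jumps are bounded by $G_j$, and different types never jump together. The predictable variation of its martingale part grows at rate
$$\kappa\lambda_j\mathbb EK_j^2+\kappa y_j+O(1)=2\kappa y_jr_j+O(1).$$
Let $M^\kappa_j(t)$ be that martingale at time $\kappa t$, divided by $\kappa y_j$. After $\varsigma$, continue $M^\kappa$ with an independent Brownian motion of covariance $\Sigma=\operatorname{diag}(2r_j/y_j)$.

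We use the martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4). It says that martingales started at zero converge weakly to Brownian motion with covariance $\Sigma$ if their jumps are uniformly $o(1)$ and their continuous predictable covariations converge in probability to $t\Sigma$. It applies to $M^\kappa$ conditionally on the initial draw $x$.

By (7), on $\mathcal G$ and for $x\in Q$ and $t\le\varsigma$,
$$\hat X_j(\kappa t)=x_j+M_j^\kappa(t)-\int_0^t\frac{z_j(\hat X(\kappa s))}{y_j}\,ds+O(\kappa^{-1/3}).$$
Let $\tilde X^\kappa$ solve this equation on $[0,T]$ without the error term. Since $z$ is Lipschitz, Gronwall's inequality puts $\tilde X^\kappa(t)$ within $O(\kappa^{-1/3})$ of $\hat X(\kappa t)$ up to $\varsigma$. It also shows that the solution depends continuously on the driving path, so $\tilde X^\kappa$ converges weakly to (6).

A continuous path that stays in the open set $Q$ on $[0,T]$ keeps a positive distance from its boundary. This gives the first inequality below. The second follows by applying weak convergence to the bounded continuous function $\min\{a_j,\sup_Qa_j\}$:
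$$\liminf_\kappa\mathbb E\varsigma\ge qT,\qquad\limsup_\kappa\mathbb E\int_0^\varsigma a_j(\hat X(\kappa t))\,dt\le T\,\mathbb EA_j.\tag{8}$$

*Step 4: counting losses.* In expectation, $\kappa\lambda_j\rho_j\cdot\kappa\mathbb E\varsigma$ type-$j$ arrivals in the cycle have a chain that reaches the goal. Each of them is funded unless one of three things happens.

- *It is tagged and has $K_j>k_j$.* By (O1) and (2), such arrivals occur at rate at most $a_j(\hat X)/r_j$.
- *It is in the queue when the cycle ends.* There are at most $\kappa\lambda_jD_j+1$ of these.
- *It expires in the queue during the cycle.* On $\mathcal G$, for large $\kappa$, (7) gives $W_j\le\kappa y_j(D_j-\epsilon/2)$ just after it joins. The queue receives donations at rate at least $\kappa y_j-O(1)$. So a project that joins with such a workload expires in the cycle with probability $e^{-\Omega(\kappa)}$. Using Cauchy–Schwarz on $\mathcal G^c$, the expected number of expirations is $o(1)$.

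Cycles are independent and identically distributed. The renewal-reward theorem and (8) give
$$\limsup_\kappa\big(\kappa\lambda_j\rho_j-\Lambda_j\big)\le\frac1q\Big(\frac{\mathbb EA_j}{r_j}+\frac{\lambda_jD_j}T\Big).$$
Let $\sigma\to0$, then $T\to\infty$, then $\alpha\uparrow1$, and take a diagonal sequence of policies. □

### Proof of Corollary 1

Let the $\tau_j$ be independent, with trapezoidal densities $g_j$ on $[0,D_j]$ that vanish at both ends. Put $Z_j=-r_jg_j'(\tau_j)/g_j(\tau_j)$ and $A_j=Z_j^+$. Integration by parts gives Definition 3(b), and $Z-A\le0$ gives (c). We have $\mathbb EA_j/r_j=\max g_j$, which can be made arbitrarily close to $1/D_j$. Proposition 1 and (F2) give the upper bound.

For equality, take unit goals and give each project type its own donor type. These donors arrive at the same rate as the projects, and give to that type whenever it is shown and to no other. By (F4), the loss is at least $\sum_jw_j\kappa\lambda_j/(1+\kappa\lambda_jD_j)$, which tends to $\sum_jw_j/D_j$. □

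### Proof of Lemma 2

*Step 1: the private parts.* On $(0,1-\epsilon)$ define
$$\chi(t)=\min\Big\{\frac t\epsilon,\ 1,\ \frac{1-\epsilon-t}\epsilon\Big\}^2,\qquad\ell(t)=\frac{2\cdot\mathbf 1\{t>1-2\epsilon\}}{1-\epsilon-t}.$$
Then $-\chi'/\chi\le\ell$ almost everywhere, and $\int\ell\chi=1$. For $\delta\ge0$, let $\theta_j=\bar v_j\delta/r_j$. Let the $\eta_j$ be independent, with densities proportional to $\chi(t)e^{-\theta_jt}$, and put $b_j=\mathbb E\ell(\eta_j)>0$. Since $\chi=1$ on $[\epsilon,1-2\epsilon]$,
$$b_j\le\frac{e^{-\theta_j(1-2\epsilon)}}{\int_\epsilon^{1-2\epsilon}e^{-\theta_jt}dt}=\frac{\Psi(h\theta_j)}h\le\frac1h .$$
So $\sum_jr_jb_j$ is a positive, bounded and continuous function of $\delta$. Choose $\delta>0$ to be a fixed point of it. This gives (5).

We also need a second moment. On the support of $\ell$, write $x=1-\epsilon-t\in(0,\epsilon)$. There $\ell\chi=2x/\epsilon^2$ and $\ell^2\chi=4/\epsilon^2$. The weight $e^{-\theta_jt}$ increases in $x$, so the weighted mean of $x$ is at least $\epsilon/2$. Hence
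$$\mathbb E\,\ell(\eta_j)^2\le4b_j/\epsilon.\tag{9}$$

*Step 2: the shared part.* Let $j^*$ attain $r_*=\max_jr_j$. Let $\xi$ be independent of $\eta$, with the symmetric triangular density $g$ on $[0,\epsilon/r_*]$. Put $\zeta=-g'(\xi)/g(\xi)$, so that $\mathbb E\zeta^+=\max g=2r_*/\epsilon$. With $L=\sum_jr_j\ell(\eta_j)$, define
$$\tau_j=\eta_j+r_j\xi,\qquad Z_j=r_j\Big(\theta_j-\frac{\chi'(\eta_j)}{\chi(\eta_j)}\Big),\qquad A_j=r_j\ell(\eta_j)+\mathbf 1\{j=j^*\}\big(\zeta^++(\delta-L)^+\big).$$

*Step 3: this is a design.* Clearly $\tau\in[0,1]^J$. Integration by parts in $\eta_j$ gives Definition 3(b). Integration by parts in $\xi$ gives
$$\mathbb E[\zeta\phi(\tau)]=\sum_jr_j\,\mathbb E[\partial_j\phi(\tau)]=\mathbb E\Big[\sum_jZ_j\,\phi(\tau)\Big]$$
for all continuously differentiable $\phi$. So $\mathbb E[\sum_jZ_j\mid\tau]=\mathbb E[\zeta\mid\tau]$. Pointwise, we have $Z_j-A_j\le\bar v_j\delta$ and $\zeta-\sum_jA_j\le-\delta$. Thus $\mathbb E[Z-A\mid\tau]$ lies in the set on the left of (3), and hence in $\mathcal T$.

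*Step 4: its cost.* Since $\mathbb EL=\delta$, independence and (9) give
$$\mathbb E(\delta-L)^+=\tfrac12\mathbb E|L-\delta|\le\tfrac12\sqrt{\operatorname{Var}L}\le r_*\sqrt{b/\epsilon}.$$
Therefore $\sum_j\mathbb EA_j/r_j\le b+2/\epsilon+\sqrt{b/\epsilon}$. □

### Proof of Theorem 1

Rescale time and value so that $D=w=1$. We apply Lemma 2 and bound $b$.

(a) Use $\bar v_j=v$, and put $u_j=r_jb_j/(v\delta)=b_j/\theta_j$. By (5), $\sum_jvu_j=1$ and $h\theta_j\le\log(1+1/u_j)$. There are at most $J$ served types, so Jensen's inequality with weights $vu_j$ gives
$$hb=\sum_ju_j\,h\theta_j\le\frac1v\sum_jvu_j\log\Big(1+\frac1{u_j}\Big)\le\frac{\log(1+vJ)}v=R .$$

(b) Let $\delta^*$ solve (1), and use Lemma 1(b) with $\alpha=\delta^*/R^*$. Here every $r_j=1$, so (5) gives $b=\delta$ and $hb\le\sum_j\Psi(\bar v_jhb)$. The function $x\mapsto x-\sum_j\Psi(\bar v_jx)$ is strictly increasing and vanishes at $R^*$. Hence $hb\le R^*$.

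To finish both parts, write $R$ for the relevant bound and take $\epsilon=\frac16(1+R)^{-1/3}$. Then $1/h\le1+6\epsilon\le2$, so
$$b+\sqrt{b/\epsilon}+\frac2\epsilon\le R+(1+\sqrt{12}+12)(1+R)^{2/3}\le R+17(1+R)^{2/3}.$$
Proposition 1 and (F2) complete the proof. □

### Proof of Theorem 2

Let $\epsilon=\sqrt{3\nu\log(I/\nu)}$. We may assume $\epsilon<1$, since $C^{\rm cl}\ge0$.

*Step 1: optimality conditions.* Let $\delta^*$ solve (1), and put
$$d_j=\sum_iv_{ij}\delta^*_i>0,\qquad p_j=-\Psi'(d_j),\qquad m=\max_i\sum_jv_{ij}p_j .$$
The vector $\delta^*$ minimizes the left side of the constraint in (1) among nonnegative vectors with sum $R^*$. Otherwise the constraint would be slack at such a vector, which could then be scaled down. By the first-order conditions, every $i$ with $\delta_i^*>0$ attains the maximum $m$. Hence $\sum_jd_jp_j=mR^*$, and
$$\sum_j\big(d_jp_j+\Psi(d_j)\big)=(1+m)R^*.\tag{10}$$
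Also $-\Psi'(d)/\Psi(d)=(1-e^{-d})^{-1}-d^{-1}\ge1/2$. So $m\ge v_{\min}R^*/2$, and thus $v_{\max}\le\nu(1+m)$. Set $\bar m=m+v_{\max}+\epsilon(1+m)$. Then
$$1+\bar m\le(1+m)(1+\nu+\epsilon).\tag{11}$$

*Step 2: lost donors and lost projects.* We generate choices in two stages. A type-$i$ donor first draws a *favorite*, possibly the outside option, from $\varphi_i(\cdot\mid\mathcal J)$. She takes it if it is available. Otherwise she is *diverted*, and draws afresh from $\varphi_i(\cdot\mid S)$. In each stage, the available options are chosen in proportion to their weights, so the overall law is $\varphi_i(\cdot\mid S)$.

Let $N_j$ count type-$j$ projects and let $H_j$ count donors with favorite $j$. By balance, these are independent Poisson processes of rate $\kappa\lambda_j$, and they do not depend on the policy. Let $\Omega_i$ count the diverted type-$i$ donors who leave without giving, and let $\Omega=\sum_i\Omega_i$. Let $U$ count, by arrival time, the projects that are never funded.

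Exactly $\sum_jH_j(t)-\Omega(t)$ projects are funded by time $t$. So $\mathbb E\Omega(t)$ equals $\kappa\,\mathrm{OPT}\,t$ minus the expected number funded by $t$. The same quantity bounds $\mathbb EU(t)$ from above.

Take a sequence of scales and clairvoyant policies whose losses tend to $C^{\rm cl}$, which is finite by Theorem 1. Fix $T$ and divide time into windows of length $\kappa T$. By averaging, for each $\kappa$ there is a deterministic window whose counts satisfy
$$\mathbb E[U+\bar m\,\Omega]\le(1+\bar m)\,\kappa T\,(C^{\rm cl}+o(1)).\tag{12}$$
We measure time and all counts from the start of this window.

*Step 3: a pathwise inequality.* For each diverted donor who is shown type $j$, record $\mathbf 1\{\text{she picks }j\}-v_{ij}\mathbf 1\{\text{she leaves}\}$, where $i$ is her type. Let $M_j$ be the running sum. Condition on all arrivals and favorites, on the policy's randomness, and on the earlier second draws. Each term then has mean zero, and its second moment is $v_{ij}+v_{ij}^2$ times the probability that the donor leaves. Doob's inequality and (12) give $\mathbb E\sup M_j^2=O(\kappa)$ over the window.

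The number of donations to type $j$ in an interval $(s,t]$ is at most
$$H_j(s,t]+\sum_iv_{ij}\,\Omega_i(s,t]+2\sup|M_j| .$$
A project that arrives in $(s,t-1]$ can be funded only in $(s,t]$. By a Chernoff bound and a union bound, every unit interval of the window contains at most $\kappa\lambda_j+o_{\mathbb P}(\kappa)$ type-$j$ arrivals, uniformly. Write $U_j$ for the type-$j$ part of $U$. There are therefore random variables $e_\kappa\ge0$, tending to zero in probability, such that for all $j$ and $s<t$,
$$U_j(s,t]+\sum_iv_{ij}\,\Omega_i(s,t]\ \ge\ N_j(s,t]-H_j(s,t]-\kappa(\lambda_j+e_\kappa).\tag{13}$$

Consider a finite family of intervals $(s,t]\subseteq(0,T]$, each labeled by a project type. Call it *admissible* if

- intervals with the same label are disjoint, and
- for every time and every $i$, the labels $j$ of the intervals containing that time satisfy $\sum_jv_{ij}\le\bar m$.

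For a path $B$ in $\mathbb R^J$, define
$$\Phi_T(B,e)=\sup_{\text{admissible families}}\ \sum_{(j,s,t)}\big(B_j(t)-B_j(s)-\lambda_j-e\big)\ \ge0 .$$
Put $B^\kappa_j(t)=(N_j(\kappa t)-H_j(\kappa t))/\kappa$. Sum (13) over an admissible family, with time stretched by $\kappa$. Each lost project is counted at most once, and each lost donor with weight at most $\bar m$. Hence $U+\bar m\,\Omega\ge\kappa\,\Phi_T(B^\kappa,e_\kappa)$.

By Donsker's theorem, $B^\kappa$ converges weakly to a vector $B$ of independent Brownian motions with variances $2\lambda_j$. The functional $\Phi_T$ is a supremum of continuous functionals, so it is lower semicontinuous under uniform convergence. Skorokhod's representation, Fatou's lemma and (12) give
$$(1+\bar m)\,C^{\rm cl}\ge\frac1T\,\mathbb E\,\Phi_T(B,0)\qquad\text{for every }T.\tag{14}$$

*Step 4: intervals for one type.* Let
$$Y_j(t)=Y_j(0)+B_j(t)-d_jt+L_j^-(t)-L_j^+(t)$$
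be the stationary process regulated to stay in $[0,\lambda_j]$, independently across types. Here $L_j^-$ increases only at $0$, and $L^+_j$ only at $\lambda_j$. We use three standard facts (Harrison, 1985, Chapters 3 and 5):

- $Y_j/\lambda_j$ has density $d_je^{-d_jx}/(1-e^{-d_j})$ on $[0,1]$;
- $L_j^+$ grows at long-run rate $\Psi(d_j)$;
- started from $\lambda_jx$, the process hits $\lambda_j$ before $0$ with probability $(e^{d_jx}-1)/(e^{d_j}-1)$.

For each excursion of $Y_j$ from $0$ that reaches $\lambda_j$, define its *climb* $(s,t]$ to run from the start of the excursion to its last visit to $\lambda_j$. The contribution of a climb to $\Phi_T(B,0)$, which we call its *gain*, is
$$B_j(t)-B_j(s)-\lambda_j=d_j(t-s)+L_j^+(t)-L_j^+(s)\ \ge0 .$$
After the first zero of $Y_j$, and up to null events, a given time lies in the closure of a climb exactly when the next boundary hit is $\lambda_j$. The latter event has probability
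$$\int_0^1\frac{d_je^{-d_jx}}{1-e^{-d_j}}\cdot\frac{e^{d_jx}-1}{e^{d_j}-1}\,dx=\frac{d_j-1+e^{-d_j}}{(1-e^{-d_j})(e^{d_j}-1)}=p_j .$$
After that first zero, all growth of $L_j^+$ occurs in climbs. The process regenerates when it returns to $0$ from $\lambda_j$, and these cycles have finite mean. So the total gain of the climbs contained in $(0,T]$, divided by $T$, converges almost surely to $d_jp_j+\Psi(d_j)$. By Fatou's lemma, the limit inferior of its expectation is at least this number.

*Step 5: combining the types.* Let $\beta_k(s)$ indicate that $s$ lies in the closure of a type-$k$ climb. Keep a type-$j$ climb $(s,t]\subseteq(0,T]$ if
$$v_{ij}+\sum_{k\ne j}v_{ik}\beta_k(s)\le\bar m\qquad\text{for all }i .$$
The kept climbs form an admissible family. Indeed, among those containing a given time, the one that starts last has counted all the others in this test.

Given $Y_j$ and $B_j$, the indicators $\beta_k(s)$ for $k\ne j$ are independent, with means at most $p_k$. For each $i$, the sum above thus has mean at most $m$ and variance at most $v_{\max}m$. By Bernstein's inequality, it exceeds $m+\epsilon(1+m)$ with probability at most
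$$\exp\Big(-\frac{\epsilon^2(1+m)}{3v_{\max}}\Big)\le e^{-\epsilon^2/(3\nu)}=\frac\nu I .$$
So each climb is kept with conditional probability at least $1-\nu$. Gains are nonnegative, so letting $T\to\infty$ in (14) and using (10) gives $(1+\bar m)C^{\rm cl}\ge(1-\nu)(1+m)R^*$. By (11),
$$C^{\rm cl}\ge\frac{1-\nu}{1+\nu+\epsilon}\,R^*\ge(1-2\nu-\epsilon)R^*.\qquad\square$$

### Proof of Remark 2

Now $y_j=G\lambda_j$, and $H_j$ has rate $\kappa y_j$. Repeat the proof with $GN_j$ and $GU$ in place of $N_j$ and $U$, and with $y_j$ in place of $\lambda_j$. A funded project uses $G$ donations, so $\mathbb E\Omega(t)$ is at most $G$ times the cumulative loss. The right side of (12) is therefore multiplied by $G$. The limit $B_j$ has variance $(G+1)y_j$ instead of $2y_j$. This is a common time change, which multiplies all gain rates by $(G+1)/2$. □

### Proof of Theorem 3

The upper bound is Theorem 1(a). For the lower bounds, rescale so that $w=D=1$.

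In a balanced instance with one project type, the donors willing to give form a Poisson stream of rate $\kappa\lambda_1$. So (F4) gives $C^{\rm cl}\ge1$.

The bound $R-4R^{2/3}$ is positive only if $R>64$, so assume this. Take the balanced instance with $J$ project types, one donor type and all weights equal to $v$. Then $R^*=R$, and Theorem 2 applies with $\nu=2/R$. Since $\log R\le\frac32R^{1/3}$,
$$C^{\rm cl}\ge R-4-\sqrt{6R\log(R/2)}\ge R-4R^{2/3}.\qquad\square$$
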